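# High-Precision Inference on Discrete Probabilistic Programs: Under SETH, Branching Raises the Exponent from n ± O(1) to 2n ± O(1)

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the generating function method of Zaiser, Murawski and Ong can be accelerated. Consider a program in their language SGCL with a fixed number $n$ of variables. Let $N$ be the sum of its length, its observed values, the number of output bits and the logarithm of the inverse evidence. Under the Strong Exponential Time Hypothesis (SETH), no algorithm computes posterior probabilities in time $O(N^{2n-2-\varepsilon})$ for $n\ge3$. This holds even if all variables are integers, every observed value is zero and the evidence is at least $1/2$. The exponent is optimal up to an additive constant. For integer programs without branching it is $n\pm O(1)$. With branching, SETH excludes time $O(N^{3(n-1)/2-\varepsilon})$ even at constant accuracy. We also prove, unconditionally, that exact inference with arithmetic, exp and log on real parameters needs exponentially many operations for one-variable programs. This contradicts the worst-case running time stated for the original method.

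## 1 Introduction

Bayesian models of count data usually have latent variables with infinite support, so their posteriors cannot be found by enumeration. Generating functions (GFs) avoid this obstacle by representing an infinite table of probabilities as a finite expression. Zaiser, Murawski and Ong [1] made this idea into a general inference method for a probabilistic language, SGCL, and implemented it in the tool Genfer. They state a worst-case cost of $O(sd^{n+3})$ for $s$ statements, $n$ variables and observed values summing to $d$.

This bound suggests that each variable costs one factor of the data size, and that branching is free. Their experiments, which include a program with $2^{109}$ paths, support that picture. We show that it fails in the worst case, for every inference algorithm. Once a program can branch, each variable costs two factors: one for its order of magnitude and one for its leading digits.

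**Contributions** With $N$ as in the abstract and $n$ fixed, we prove the following.

(a) Under SETH, inference on integer programs with $n\ge3$ variables is impossible in time $O(N^{2n-2-\varepsilon})$, even when $d=0$ and the evidence is at least $1/2$ (Theorem 3.2). This is our main result. A weaker hypothesis about Boolean formulas suffices.

(b) Under the same weaker hypothesis, additive error $1/4$ is impossible in time $O(N^{3(n-1)/2-\varepsilon})$ for $n\ge2$ (Theorem 3.3).

(c) Time $N^{2n+O(1)}$ suffices for all of SGCL, so (a) is tight up to an additive constant in the exponent. For branch-free integer programs, the exponent is $n\pm O(1)$ under SETH (Section 4).

(d) Unconditionally, a one-variable program with $O(m)$ statements and real parameters requires $2^m$ evaluations of exp or log in exact arithmetic (Theorem 3.1). Hence the bound $O(sd^{n+3})$ does not hold for all programs.

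**Related Work** GF inference for count models goes back to Winner and Sheldon [2] and Winner, Sujono and Sheldon [3]. The closest work to ours is [1]. Later systems treat loops [4], compile functional programs to GFs [5], or represent GFs by weighted automata [6]. We know of no earlier lower bound on the exponent for SGCL with a fixed number of variables.

Inference for Boolean programs with functions is PSPACE-hard [7]. Peterseim and Lopuhaä-Zwakenberg [8] solve it at bounded treewidth in time polynomial in the size, the precision and the logarithm of the inverse evidence. Our measure $N$ charges for the same quantities. The strongest bound we know how to transfer from existing results comes from Subset Sum [9] and integer programming [10]. It gives exponent $n-1$ (Proposition 4.2), which is consistent with the running time stated in [1].

Several of our tools are borrowed. McWhirter and Pike [11] used the Mellin transform to explain the limited resolution of Laplace inversion. Rokhlin [12] interpolated Laplace transforms on dyadic intervals. Polynomial interpolation in reductions is due to Valiant [13], and formula satisfiability as a source of fine-grained hardness follows Abboud et al. [14]. Grigoriev, Singer and Yao [15] studied computation with exp and log, and our proof of (d) uses standard differential algebra.

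**Limitations** The lower bounds in (a)–(c) are conditional. The instances in (a) and (b) contain exponentially large values, and those in (a) ask for $N^{1-o(1)}$ output bits. We do not determine the exponent at constant accuracy. Nothing here affects the correctness theorem or the experiments of [1].

## 2 Bayesian Inference in SGCL

We begin with a population that is exposed to $m$ winters. Each winter is harsh with probability $1/2$, and an animal survives a harsh winter $i$ with probability $p_i$. Write $P_1\oplus P_2$ for the fair choice $\mathsf{if}\ 0\sim\mathsf{Bernoulli}(1/2)\ \{P_1\}\ \mathsf{else}\ \{P_2\}$.

**Example 2.1.** The model is the program
$$X\sim\mathsf{Poisson}(\lambda);\ \big(X\sim\mathsf{Binomial}(X,p_1)\oplus\mathsf{skip}\big);\ \dots;\ \big(X\sim\mathsf{Binomial}(X,p_m)\oplus\mathsf{skip}\big).$$
With $p_S=\prod_{i\in S}p_i$, the extinction probability is
$$\mathbb P[X=0]=2^{-m}\sum_{S\subseteq\{1,\dots,m\}}e^{-\lambda p_S}.\tag{1}$$

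**Programming constructs** An SGCL program has variables $X_1,\dots,X_n\ge0$, initially zero. It is built from:

- $\mathsf{skip}$, $\mathsf{fail}$, sequencing, and affine assignments with nonnegative coefficients;
- sampling from Bernoulli, categorical, binomial, uniform, negative binomial, geometric, Poisson, exponential and gamma laws with constant parameters;
- sampling from $\mathsf{Binomial}(X_j,p)$, $\mathsf{NegBinomial}(X_j,p)$, $\mathsf{Poisson}(\lambda X_j)$ and $\mathsf{Bernoulli}(X_j)$;
- $\mathsf{if}$ and $\mathsf{observe}$ on events $X_i\in A$, for finite $A\subset\mathbb N$, and on events $a\sim D$, meaning that a fresh sample from $D$ equals $a$.

As in [1], the fresh sample does not count as a variable. Tested values and count parameters must lie in $\mathbb N$, and Bernoulli parameters in $[0,1]$. A run *passes* if it avoids $\mathsf{fail}$ and satisfies every observation. The *evidence* $Z$ is the probability of passing.

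A program is *integer* if its distributions are discrete and its affine coefficients are natural numbers. It is *branch-free* if it contains no $\mathsf{if}$.

**The inference problem** An instance of $\mathrm{Infer}_n$ is a precision $k$ and an $n$-variable program $P$ with rational literals in binary, $Z>0$, and $X_1\in\mathbb N$ on exit. The task is to compute the posterior probability of $X_1=0$ to within $2^{-k}$. Let $|P|$ be the bit length of $P$, and $d$ the sum of all values that it observes or compares against. We measure cost in terms of
$$N=|P|+d+k+\lceil\log_2(1/Z)\rceil,$$
on a RAM with words of logarithmic size. Multiplicative constants may depend on $n$. An $O(1)$ in an exponent does not.

**Hypotheses** SETH [16] says that there is no $\varepsilon>0$ such that, for every $\kappa$, $\kappa$-SAT on $v$ variables is solvable in time $O(2^{(1-\varepsilon)v})$. The *formula hypothesis* says the same about Boolean formulas with at most $v^\kappa$ leaves. SETH implies it. Our algorithms are deterministic. The conditional lower bounds extend to bounded-error algorithms under the randomized forms of the hypotheses.

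## 3 Lower Bounds

### 3.1 Exact arithmetic

Consider Example 2.1. Its GF after $i$ winters satisfies
$$G_i(x)=\tfrac12G_{i-1}(x)+\tfrac12G_{i-1}(1-p_i+p_ix).$$
The analysis in [1, Appendix C.3] allows a bounded number of Taylor expansions per statement. Here the number of expansion points doubles with each winter, and memoization cannot merge distinct points. The following theorem, proved in Appendix A.1, shows that no rearrangement of the computation helps.

**Theorem 3.1.** *Suppose an algorithm uses real constants, $+,-,\times,\div$, sign tests, $\exp$ and $\ln$, and returns (1) exactly for all $(\lambda,p_1,\dots,p_m)$ in a nonempty open set. Then on some input it applies $\exp$ or $\ln$ at least $2^m$ times.*

The example has $n=1$, $s=O(m)$ and $d=0$. In this model, therefore, no bound of the form $f(n,d)\cdot s^{O(1)}$ holds. We turn to algorithms that return $k$ correct bits.

### 3.2 Finite precision

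To encode a satisfiability problem, we store as many bits as possible in each variable. We use the values
$$X=2^{t/K},\qquad t\in\{0,\dots,K^2-1\}.$$
They cover $K$ orders of magnitude with $K$ values in each, and literals of about $K$ bits suffice to produce them.

The difficulty is reading $t$. SGCL has no subtraction, and comparing $X$ with a large constant would make $d$ exponential. Instead, we copy $X$, rescale the copy by a random factor, and make Poisson observations on it. The likelihood is then a convolution in $t$, whose kernel blurs about $K$ neighbouring values together.

We prove that this convolution is invertible on functions of small odd period $q$, with an inverse of norm $2^{O(K)}$. Thus any function of $t\bmod q$ can be made to appear in the likelihood with amplitude $2^{-O(K)}$. By the Chinese remainder theorem, the residues carry almost all $2\log_2K$ bits of $t$. The details are in Appendices A.2 and A.3.

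**Theorem 3.2.** *Assume the formula hypothesis, and let $n\ge3$ and $\varepsilon>0$. No algorithm solves $\mathrm{Infer}_n$ in time $O(N^{2n-2-\varepsilon})$, even on integer programs with $d=0$ and $Z\ge1/2$.*

*For $n\ge4$, time $O(N^{2n-4-\varepsilon})$ is impossible on programs, not necessarily integer, with $d=0$, $Z\ge1/2$ and all literals in $\{0,\frac12,1,2\}$.*

At constant accuracy, such a faint signal is of no use. However, observing a Poisson count of about $K^2$ determines the rate to relative accuracy about $1/K$. Literals of $K^2$ bits provide $K^2$ orders of magnitude. An instance of size about $K^2$ can therefore distinguish $K^3$ values per variable. Appendix A.4 turns this into a proof.

**Theorem 3.3.** *Assume the formula hypothesis, and let $n\ge2$ and $\varepsilon>0$. No algorithm solves $\mathrm{Infer}_n$ in time $O(N^{3(n-1)/2-\varepsilon})$, even on integer programs with $k=2$.*

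**Novelty** The reductions from [9, 10] read a variable by comparing it with a constant, which limits it to about $N$ useful values. Ours read $N^{2-o(1)}$ and $N^{3/2-o(1)}$ values per variable, by combining residues on a logarithmic scale with random rescaling. They do not exploit extremely unlikely observations: both have $\log(1/Z)\le N^{o(1)}$.

## 4 Matching Upper Bounds

The count of $K^2$ values per variable also appears on the algorithmic side. After the substitution $x=e^{-u}$, a GF becomes a Laplace transform. To know it to about $K$ bits, it suffices to keep $K$ values in each of $O(K)$ dyadic intervals per coordinate. All program paths can share this table. Appendix B.1 proves that the errors remain under control.

**Theorem 4.1.** *For each fixed $n$, $\mathrm{Infer}_n$ is solvable in time $N^{2n+O(1)}$. The evidence need not be known in advance.*

Without branching, one expansion point per statement is enough, and the method of [1] is essentially optimal. The next statement follows from [1] and [9] by routine arguments, given in Appendix B.2.

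**Proposition 4.2.** *On branch-free integer programs, $\mathrm{Infer}_n$ is solvable in time $N^{n+O(1)}$. Under SETH, it is not solvable in time $O(N^{n-1-\varepsilon})$ for any $n\ge2$ and $\varepsilon>0$.*

## 5 Conclusion

Under SETH, high-precision inference on integer SGCL programs has exponent $n\pm O(1)$ without branching and $2n\pm O(1)$ with it. No choice of representation for distributions can close this gap. In exact arithmetic, branching has an exponential cost already for one variable.

**Future work** At constant accuracy, the exponent lies between $3n/2-O(1)$ and $2n+O(1)$ under the same hypothesis. The square-root resolution of Poisson observations suggests that the lower value is correct, but we have no algorithm that attains it.

## References

[1] F. Zaiser, A. S. Murawski, C.-H. L. Ong. Exact Bayesian inference on discrete models via probability generating functions: a probabilistic programming approach. NeurIPS 2023. arXiv:2305.17058.

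[2] K. Winner, D. Sheldon. Probabilistic inference with generating functions for Poisson latent variable models. NeurIPS 2016.

[3] K. Winner, D. Sujono, D. Sheldon. Exact inference for integer latent-variable models. ICML 2017.

[4] L. Klinkenberg, C. Blumenthal, M. Chen, D. Haase, J.-P. Katoen. Exact Bayesian inference for loopy probabilistic programs using generating functions. OOPSLA 2024.

[5] J. Li, Y. Zhang. Compiling with generating functions. ICFP 2025.

[6] D. Geißler, T. Winkler. Weighted automata for exact inference in discrete probabilistic programs. arXiv:2509.15074.

[7] S. Holtzen, G. Van den Broeck, T. Millstein. Scaling exact inference for discrete probabilistic programs. OOPSLA 2020.

[8] B. Peterseim, M. Lopuhaä-Zwakenberg. Fixed-parameter tractable inference for discrete probabilistic programs, via string diagram algebraisation. LICS 2026. arXiv:2604.25321.

[9] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and bicriteria path. SODA 2019.

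[10] K. Jansen, L. Rohwedder. On integer programming, discrepancy, and convolution. arXiv:1803.04744.

[11] J. G. McWhirter, E. R. Pike. On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. J. Phys. A 11, 1978.

[12] V. Rokhlin. A fast algorithm for the discrete Laplace transformation. J. Complexity 4, 1988.

[13] L. G. Valiant. The complexity of enumeration and reliability problems. SIAM J. Comput. 8, 1979.

[14] A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends. STOC 2016.

[15] D. Grigoriev, M. Singer, A. Yao. On computing algebraic functions using logarithms and exponentials. SIAM J. Comput. 24, 1995.

[16] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. J. Comput. Syst. Sci. 62, 2001.

[17] R. P. Brent. Fast multiple-precision evaluation of elementary functions. J. ACM 23, 1976.

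[18] T. J. Rivlin. *Chebyshev Polynomials*, 2nd edition. Wiley, 1990.

## A Details on the Lower Bounds

### A.1 Exact arithmetic

*Proof of Theorem 3.1.* We first find a ball of inputs on which the algorithm follows a single path. Start with a closed ball in the given open set. Along a fixed path, all intermediate values are analytic functions of the input. At each sign test, pass to a closed ball inside the current interior on which the tested function is identically zero or has constant nonzero sign. The path must end, since otherwise a common point of the nested balls would be a nonterminating input.

Let $y_1,\dots,y_T$ be the results of the exp and ln operations on this path. Inside the fraction field of analytic functions on the final open ball, put
$$\mathcal F_0=\mathbb R(\lambda,p_1,\dots,p_m),\qquad \mathcal F=\mathcal F_0(y_1,\dots,y_T).$$
The field $\mathcal F$ contains (1) and has transcendence degree at most $T$ over $\mathcal F_0$. It is closed under $\partial_\lambda$, by induction from $(e^a)'=a'e^a$ and $(\ln a)'=a'/a$. Hence it contains
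$$\sum_S(-p_S)^je^{-\lambda p_S}\qquad(0\le j<2^m).$$
The $p_S$ are distinct elements of $\mathcal F_0$. Inverting a Vandermonde matrix shows that $\mathcal F$ contains every $e^{-\lambda p_S}$.

Suppose these $2^m$ functions were algebraically dependent over $\mathcal F_0$. Clearing denominators gives a finite relation
$$\sum_\nu R_\nu(\lambda,p)\,e^{-\lambda b_\nu(p)}=0$$
with nonzero polynomials $R_\nu$ and distinct polynomials $b_\nu=\sum_S\nu_Sp_S$. Fix a generic $p$, so that the numbers $b_\nu(p)$ are distinct and no $R_\nu(\cdot,p)$ is zero. The relation then contradicts the linear independence of the functions $\lambda^je^{-b\lambda}$ on an interval. So $T\ge2^m$. ∎

### A.2 Translating formulas to programs

Let $\Phi$ be a formula on $v$ variables, with binary AND and OR gates and polynomially many leaves, each a variable or its negation. We take $v$ large throughout.

**Arithmetization** Give each leaf its own indeterminate. Replace AND by the product and OR by the arithmetic mean, and call the resulting polynomial $\widehat\Phi$.

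We make $\widehat\Phi$ homogeneous by working upwards. At each OR gate, conjoin constant-true leaves to the child of lower degree until the degrees agree. This at most squares the number of leaves. Let $m$ be the new number of leaves and $\ell\le m$ the degree.

On $[0,1]^m$, all partial derivatives of $\widehat\Phi$ lie in $[0,1]$. On Boolean inputs, $\widehat\Phi$ is $0$ if the formula is false and at least $2^{-m}$ if it is true.

**Encoding assignments** Put
$$r=n-1,\qquad w=\lceil\sqrt{v/r}\,\rceil,\qquad Q=2^{w+1},\qquad h=w(w+1)=v/r+O(\sqrt v).$$
Choose distinct primes $q_1,\dots,q_w$ between $2^w$ and $Q$. They exist by the prime number theorem.

A tuple $t\in\{0,\dots,2^h-1\}^r$ determines $rw^2\ge v$ bits, namely the lowest $w$ bits of each residue $t_i\bmod q_j$. We read the first $v$ of them as an assignment. Since $\prod_jq_j<2^h$, every assignment occurs. The truth value of each leaf has the form $g(t_i)$, where $g:\mathbb Z\to\{0,1\}$ has period $q$ for one of the chosen primes $q$.

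**Loading** Let $K,U\ge2$ be powers of two, to be chosen later. We will have $K=2^{\Theta(v)}$ and $\log U=O(\log K)$, so $m$, $Q$ and $h$ are all $K^{o(1)}$. For now we allow real literals.

The variables are $X_1,\dots,X_r,Y$. For each $i$, run $X_i:=1$ and then
$$(X_i:=2^{2^j/K}X_i)\oplus\mathsf{skip}\qquad(j=0,\dots,h-1).$$
Afterwards $X_i=2^{t_i/K}$, where $t$ is uniformly distributed.

**Probes** A *detector* is a program that passes with some probability $f(Y)$ and changes no variable. Given a $q$-periodic function $c:\mathbb Z\to[0,1]$, a *probe* of $X_i$ does the following.

1. Set $Y:=2^{qU/(2K)}X_i$.
2. For $0\le j<\log_2U$, run $(Y:=2^{-q2^j/K}Y)\oplus\mathsf{skip}$.
3. Select $a\in\{0,\dots,Q-1\}$ by a tree of fair choices. If $a\ge q$, fail. Otherwise run $Y:=2^{-a/K}Y$ and $\mathsf{observe}\ 0\sim\mathsf{Bernoulli}(1-c(a))$.
4. Run the detector.

The choices with $a<q$ correspond bijectively to the integers $\tau\in[-qU/2,qU/2)$. Under this correspondence $\tau\equiv a\pmod q$ and $Y=2^{(t_i-\tau)/K}$. Given $t$, the probe therefore passes with probability
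$$\frac1{QU}\sum_{-qU/2\le\tau<qU/2}c(\tau)\,f\big(2^{(t_i-\tau)/K}\big).\tag{2}$$

After loading, we run $\Phi$ with each leaf replaced by a probe, AND by sequencing, and OR by $\oplus$. Probes leave the $X_i$ unchanged. So, given $t$, the program passes with probability $\widehat\Phi$ evaluated at the numbers (2).

**Rounding** In both applications, every multiplier lies in $[2^{-QU/K},2^{QU/K}]$. For a parameter $B$, put $E=QU/K+2B$ and approximate each multiplier to within $2^{-E}$ by a multiple of $2^{-E}$.

Regard each $\mathsf{skip}$ in the loading phase and in step 2 as multiplication by $1$. Then $Y$ reaches the detector after exactly $J=h+\log_2U+2$ multiplications. Rounding changes $\ln Y$ by at most $2J\cdot2^{-2B}$.

Finally, scale every multiplier by $2^E$, which makes it an integer. Our detectors use $Y$ only in Poisson rates, so we compensate by scaling those rates by $2^{-EJ}$. The result is an integer program with $K^{o(1)}$ statements and literals of $O(EJ)$ bits.

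### A.3 High precision

*Proof of Theorem 3.2.* Put $K=2^{h/2}$, noting that $h$ is even. Let $B=17mK$, and let $U$ be the least power of two with $U\ge2KB$. The detector is
$$\mathsf{observe}\ 0\sim\mathsf{Poisson}(Y);\quad\mathsf{if}\ 0\sim\mathsf{Poisson}(Y)\ \{\mathsf{fail}\}\ \mathsf{else}\ \{\mathsf{skip}\}.$$
It has $f(y)=e^{-y}-e^{-2y}$. Note that $f(y)\le\min(y,1/y)$ and $|yf'(y)|\le1$. Every value compared against in the program is zero, so $d=0$.

**Deconvolution.** On $q$-periodic functions, define
$$(Tc)(t)=\sum_{\tau\in\mathbb Z}c(\tau)f(2^{(t-\tau)/K}).$$
The character $\tau\mapsto e^{2\pi\mathrm ij\tau/q}$ is an eigenfunction with eigenvalue $F(j/q)$, where
$$F(\theta)=\sum_{\sigma\in\mathbb Z}f(2^{\sigma/K})e^{-2\pi\mathrm i\theta\sigma}.$$
By Lemma A.1 below, $F(0)=K$ and every eigenvalue has modulus at least $2^{-14K}$.

The function $g$ of a leaf is a combination of $q$ characters with coefficients of modulus at most $1$. Hence the real function $T^{-1}g$ is bounded by $q2^{14K}\le2^{15K-1}$. For $z\in[0,1]$, we use in this leaf's probe the function
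$$c=\tfrac12+z\,2^{-15K}\,T^{-1}g,$$
which takes values in $[0,1]$. If the sum in (2) ran over all of $\mathbb Z$, its value would be exactly
$$\alpha+z\beta\,g(t_i),\qquad\text{where }\alpha=\frac K{2QU},\quad\beta=\frac{2^{-15K}}{QU}.\tag{3}$$

**Extracting the answer.** Let $g_1(t),\dots,g_m(t)$ be the truth values of the leaves, and put
$$R(z)=\mathbb E_t\,\widehat\Phi\big(\alpha+z\beta g_1(t),\dots,\alpha+z\beta g_m(t)\big).$$
This is a polynomial of degree at most $\ell$. By homogeneity, its coefficient of $z^\ell$ is $\beta^\ell W$, where $W=\mathbb E_t\,\widehat\Phi(g_1(t),\dots,g_m(t))$. Taking a finite difference gives
$$\Delta:=\sum_{j=0}^\ell(-1)^{\ell-j}\binom\ell jR(j/\ell)=\frac{\ell!}{\ell^\ell}\,\beta^\ell W.$$
If $\Phi$ is unsatisfiable, then $\Delta=0$. Otherwise $W\ge2^{-rh-m}$, and
$$\Delta\ge2^{-15mK}(6QU)^{-m}2^{-rh}\ge2^{-16mK}.$$

**Errors.** The terms missing from (2) have $|t_i-\tau|\ge qU/2-K^2\ge2KB$. Their sum is at most
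$$2\sum_{\sigma\ge2KB}2^{-\sigma/K}\le4K\,2^{-2B}\le2^{-B}.$$
Round the multipliers as in Appendix A.2, and round each $c(a)$ to $2B$ bits within $[0,1]$. Since $|yf'(y)|\le1$, this changes (2) by at most $(2J+1)2^{-2B}\le2^{-B}$. Each probe thus passes with a probability within $2\cdot2^{-B}$ of (3). The evidence $Z_z$ of the resulting program $P_z$ satisfies $|Z_z-R(z)|\le2m2^{-B}$.

For $z=0,1/\ell,\dots,1$, run the supposed inference algorithm with $k=B$ on
$$(P_z;\ X_1:=0)\oplus(X_1:=1).$$
This program has evidence $(1+Z_z)/2\ge1/2$. Its posterior probability of $X_1=0$ is $Z_z/(1+Z_z)\in[0,\frac12]$, and the inverse map $x\mapsto x/(1-x)$ is $4$-Lipschitz on that interval. We therefore obtain $\Delta$ with error at most
$$2^m(2m+4)2^{-B}<2^{-16mK-1}.$$
This decides whether $\Phi$ is satisfiable.

**Running time.** Each query has $N=K^{1+o(1)}$. To write the programs down, it suffices to know the eigenvalues to $O(B)$ bits, because their moduli are at least $2^{-14K}$. For each we sum $O(KB)$ terms of its series. Elementary functions can be evaluated to $O(B)$ bits in time $B^{1+o(1)}$ [17], so the whole construction takes time $K^{3+o(1)}$.

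We may assume $\varepsilon\le1$. Since $r\ge2$, an $O(N^{2r-\varepsilon})$ inference algorithm decides $\Phi$ in time
$$K^{2r-\varepsilon+o(1)}=2^{(1-\varepsilon/(2r))v+o(v)}.$$
This contradicts the formula hypothesis.

**Short literals.** Omit the final scaling by $2^E$ and add one variable. Multiplication by $b2^{-E}$ can then be done by Horner's rule on the bits of $b$, followed by $E$ halvings. To pass with binary probability $0.c_1c_2\ldots$, choose fairly between the program for $0.c_2\ldots$ and either $\mathsf{skip}$ (if $c_1=1$) or $\mathsf{fail}$ (if $c_1=0$). All literals now lie in $\{0,\frac12,1,2\}$. We still have $N=K^{1+o(1)}$, and $r=n-2$. ∎

**Lemma A.1.** *Let $K$ be a power of two and let $q$ be odd, with $3\le q\le K$. Then $F(0)=K$, and $|F(j/q)|\ge2^{-14K}$ for every integer $j$.*

*Proof.* On each residue class modulo $K$, the series $F(0)$ telescopes to $1$. So $F(0)=K$.

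Now let $\theta=j/q$ with $0<|j|\le(q-1)/2$. The identity
$$\int_0^\infty f(y)y^{\zeta-1}\,dy=\Gamma(\zeta)(1-2^{-\zeta})$$
holds for $\operatorname{Re}\zeta>0$ and extends analytically to $\operatorname{Re}\zeta>-1$. The function $x\mapsto f(2^{x/K})$ is a Schwartz function. Poisson summation and the substitution $y=2^{x/K}$ give
$$F(\theta)=\frac K{\ln2}\,\big(1-e^{2\pi\mathrm i\theta K}\big)\sum_{l\in\mathbb Z}\Gamma(-\mathrm i\omega_l),\qquad\omega_l=\frac{2\pi K(\theta+l)}{\ln2}.$$
Since $q$ does not divide $jK$, we have $|1-e^{2\pi\mathrm i\theta K}|\ge4/q$.

We next show that the term $l=0$ dominates. For $l\ne0$,
$$|\theta+l|-|\theta|\ge|l|-1+1/q\ge|l|/q.$$
We use the classical identity $|\Gamma(\mathrm i\omega)|^2=\pi/(\omega\sinh\pi\omega)$ and the inequality $\sinh(a+b)\ge e^b\sinh a$ for $a,b\ge0$. They give
$$\frac{|\Gamma(-\mathrm i\omega_l)|}{|\Gamma(-\mathrm i\omega_0)|}\le e^{-\pi(|\omega_l|-|\omega_0|)/2}\le\exp\Big(-\frac{\pi^2K|l|}{q\ln2}\Big)\le e^{-14|l|}.$$
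So the sum has modulus at least $\frac12|\Gamma(-\mathrm i\omega_0)|$. The same identity gives
$$|\Gamma(-\mathrm i\omega_0)|^2\ge\frac{2\pi}{|\omega_0|}e^{-\pi|\omega_0|}\ge e^{-4|\omega_0|}.$$
Since $|\omega_0|\le\pi K/\ln2$, we conclude that
$$|F(\theta)|\ge\frac{2K}{q\ln2}\,e^{-2\pi K/\ln2}\ge2^{-14K}.\qquad∎$$

### A.4 Constant accuracy

*Proof of Theorem 3.3.* In Appendix A.2, take $K=2^{\lceil h/3\rceil}$, $U=2K^3$, $B=K$, and $c=g$ at each leaf. Put $H=mv^2$ and $M=27K^2H$. The detector is $\mathsf{observe}\ M\sim\mathsf{Poisson}(MY)$. With $x=\ln Y$, it passes with probability
$$\rho\,\exp\big(-M(e^x-1-x)\big),\qquad\rho=\frac{e^{-M}M^M}{M!}\in\Big[\frac1{3\sqrt M},1\Big].$$

Rounding changes $x$ by at most $1/M$. There are two cases in (2).

- If $\tau=t_i$, then $|x|\le1/M$. The detector passes with probability at least $1/(9\sqrt M)$.
- If $\tau\ne t_i$, then $|x|\ge1/(3K)$ and $e^x-1-x\ge1/(27K^2)$. The detector passes with probability at most $2^{-H}$.

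The value $\tau=t_i$ lies in the range of (2), because $t_i<K^3$. So the probe of a true leaf passes with probability at least $\gamma=1/(9QU\sqrt M)$. The probe of a false leaf passes with probability at most $2^{-H}$.

Let $Z'$ be the evidence of the resulting program $P'$. By induction on the formula, a false subformula passes with probability at most $2^{-H}$. Thus $Z'\le2^{-H}$ if $\Phi$ is unsatisfiable. If $\Phi$ is satisfiable, then
$$Z'\ge2^{-rh}(\gamma/2)^m\ge2^{-O(mv)}\ge100\cdot2^{-H}.$$
Now consider
$$(P';\ X_1:=0)\oplus\big(\mathsf{observe}\ 0\sim\mathsf{Bernoulli}(1-10\cdot2^{-H});\ X_1:=1\big).$$
Its evidence is at least $2^{-H}$. Its posterior probability of $X_1=0$ is at most $1/11$ if $\Phi$ is unsatisfiable and at least $10/11$ otherwise. Error $1/4$ separates these cases.

Both $N$ and the construction time are $K^{2+o(1)}=2^{2v/(3r)+o(v)}$. We may assume $\varepsilon\le1/2$. An $O(N^{3r/2-\varepsilon})$ algorithm then decides $\Phi$ in time $2^{(1-2\varepsilon/(3r))v+o(v)}$, a contradiction. ∎

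## B Details on the Upper Bounds

In both algorithms, one extra variable holds the fresh samples in events $a\sim D$. This changes the exponent by a constant. We also split each affine assignment into steps $X_i:=aX_i$, $X_i:=X_i+aX_j$ and $X_i:=X_i+a$.

It suffices to compute the evidences of $P$ and of $P;\mathsf{observe}\ X_1=0$ with a known error bound $\eta$. We double the working precision until the computed evidence of $P$ is at least $2^{k+3}\eta$. The quotient then has error at most $2^{-k-2}$. The stopping condition holds as soon as $\eta\le2^{-k-4}Z$.

### B.1 Programs with branching

*Proof of Theorem 4.1.* Let $\mu$ be the subprobability distribution at a program point, and put $L(u)=\int e^{-u\cdot X}d\mu$ for $u\in[0,\infty)^n$. Write $u^\circ=u[i\mapsto0]$, let $\mathbf e_j$ be the $j$-th unit vector, and let $L_D$ be the Laplace transform of $D$. In these coordinates, the semantics of [1] reads as follows.

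| Statement | New transform at $u$ |
|---|---|
| $X_i:=aX_i$ | $L(u[i\mapsto au_i])$ |
| $X_i:=X_i+aX_j$ | $L(u+au_i\mathbf e_j)$ |
| $X_i:=X_i+a$ | $e^{-au_i}L(u)$ |
| $X_i\sim D$ | $L_D(u_i)L(u^\circ)$ |
| $X_i\sim\mathsf{Bernoulli}(X_j)$ | $L(u^\circ)+(1-e^{-u_i})\partial_jL(u^\circ)$ |
| other $X_i\sim D(X_j)$ | $L(u^\circ+\psi(u_i)\mathbf e_j)$, where $\psi=-\ln L_{D(1)}$ |
| $\mathsf{observe}\ X_i\in A$ | $L_A(u)=\sum_{a\in A}e^{-au_i}\,[x^a]\,L(u[i\mapsto-\ln x])$ |

A conditional sends $L_A$ and $L-L_A$ to its branches and adds the results. The statement $\mathsf{fail}$ gives $0$.

By structural induction, a subprogram $P'$ multiplies $\int(1+\sum_jX_j)\,d\mu$ by at most $2^{O(|P'|)}$. Take $K$ at least a sufficiently large constant multiple of $|P|+d$. Then every first moment is at most $2^K$, so every $L$ is $2^K$-Lipschitz in each coordinate.

**Tables.** For a power of two $V\ge2^K$, let the grid $\mathcal G(V)$ consist of $0$ and the $K$ Chebyshev nodes of the first kind in each interval $[2^l,2^{l+1}]\subseteq[2^{-2K},V]$. We store approximate values of $L$ on $\mathcal G(V)^n$. Each rule moves at most one coordinate off the grid. Lemma B.1 below therefore computes each new entry from the old table.

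Jensen's inequality gives $0\le\psi(u)\le u\,\mathbb E[D(1)]$. Number the statements in textual order. To produce values on $[0,V]^n$, statement $l$ needs values only on $[0,g_lV]^n$, where $g_l\ge2$ is a power of two and $\sum_l\log g_l=O(|P|)$.

Before statement $l$, we use the range $V_l=2^K\prod_{j\ge l}g_j$. When control jumps forward, we restrict the table to the smaller grid. Since $\log V_1=O(K)$, every table has $O(K^{2n})$ entries.

**Errors and cost.** The initial table is identically $1$. The nodes, interpolation weights and elementary functions in the rules can be evaluated to $O(K)$ bits in time $K^{O(1)}$. By the Lipschitz bound, we can keep the rounding error of each evaluation below $2^{-K}$.

Process the statements in order, keeping a common error bound $\eta\ge2^{-K}$ for all tables produced so far. By Lemma B.1, a test on $A$ multiplies $\eta$ by at most $K^{O(1+\sum_{a\in A}a)}$. Any other statement, or a merge of branches, multiplies it by at most $K^{O(1)}$. The final entry $L(0)=Z$ thus has error at most
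$$2^{-K}K^{O(|P|+d)}.$$
This is below $2^{-k-4}Z$ once $K$ exceeds a constant multiple of $N\log N$. The total time is $K^{2n+O(1)}=N^{2n+O(1)}$. ∎

**Lemma B.1.** *Suppose $L$ is known on $\mathcal G(V)^n$ with error at most $\eta$, where $\eta\ge2^{-K}$. Let all coordinates of $u$ except $u_j$ lie in $\mathcal G(V)$. In time $K^{O(1)}$ one can compute:*

*(a) $L(u)$ with error $K^{O(1)}\eta$, if $0\le u_j\le V$;*

*(b) $[x^a]L(u[j\mapsto-\ln x])$ with error $K^{O(a+1)}\eta$, if $X_j\in\mathbb N$ almost surely and $a<K$;*

*(c) $\partial_jL(u)$ with error $K^{O(1)}\eta$, if $X_j\le1$ almost surely and $0\le u_j\le V-\frac12$.*

*Proof.* We use three standard facts about an interval of length $b$, with the supremum norm [18].

- Interpolating $G$ at $K$ Chebyshev nodes has error at most $2(b/4)^K\|G^{(K)}\|/K!$.
- This interpolation amplifies errors in the data by a factor of at most $K$.
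- A polynomial $p$ of degree below $K$ satisfies Markov's inequality $\|p'\|\le2K^2\|p\|/b$.

(a) If $u_j<2^{-2K}$, use the entry with $u_j=0$. The Lipschitz bound limits the extra error to $2^{-K}$. Otherwise, interpolate on a dyadic interval $[b,2b]$ containing $u_j$. Since $y^Ke^{-y}\le K!$ for $y\ge0$, we have $|\partial_j^KL|/K!\le b^{-K}$ on that interval. The error is at most $2\cdot4^{-K}+K\eta$.

(b) The function $G(x)=L(u[j\mapsto-\ln x])$ is a power series with nonnegative coefficients summing to at most $1$. On $[0,\frac12]$, it is within $2^{-K}$ of its Taylor polynomial $G_K$ of degree $K-1$.

The Chebyshev nodes of $[0,\frac12]$ are at least $1/(8K^2)$, so (a) supplies the values of $G$ there. Their interpolant $p$ satisfies $\|p-G_K\|\le K^{O(1)}\eta$. Applying Markov's inequality $a$ times bounds the error in the coefficient of $x^a$.

(c) Put $G(x)=L(u+x\mathbf e_j)$. Since $|G^{(K)}|\le1$, this function is also within $2^{-K}$ of its Taylor polynomial on $[0,\frac12]$. Argue as in (b) with $a=1$. ∎

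### B.2 Programs without branching

*Proof of Proposition 4.2.* **Upper bound.** We run the Taylor method of [1] and bound its precision. In an integer program, sampling from $\mathsf{Bernoulli}(X_j)$ merely copies $X_j$. So every assignment or sampling step has the form
$$G_{\rm new}(x)=g(x_i)\,G(x').$$
Here $x'$ differs from $x$ in at most two coordinates, and those depend only on the same two coordinates of $x$. An observation of $X_i\in A$ needs the expansion of $G$ at $x[i\mapsto0]$, to an order that is higher by $\max A$.

Working backwards from $(1,\dots,1)$, each program point therefore receives one expansion point in $[0,1]^n$ and an order at most $d$. Each of its at most $(d+1)^n$ Taylor coefficients is a linear combination of $O((d+1)^2)$ coefficients at the preceding point. The weights are computed by bivariate power series arithmetic.

Every primitive GF in the program is analytic and bounded by $2$ on a disc of radius $1+2^{-O(|P|)}$. By Cauchy's estimates, the weights and the maps $x\mapsto x'$ are bounded by $2^{(|P|+d)^{O(1)}}$, as are their derivatives with respect to the expansion point. A bound of the same form follows for all coefficients and for the total amplification of rounding errors. Thus $N^{O(1)}$ bits suffice, and the time is $N^{n+O(1)}$.

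**Lower bound.** Abboud et al. [9] prove under SETH that for every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum with $m$ items and target $T$ has no $O(T^{1-\varepsilon}2^{\delta m})$ algorithm. Following [10], we split the numbers into digits.

Assume all items lie in $\{1,\dots,T\}$. Put $r=n-1$ and $b=\lceil(T+1)^{1/r}\rceil$, and regard each item as a vector of $r$ digits in base $b$. A subset sums to $T$ exactly when its vector sum $x\in\{0,\dots,mb-1\}^r$ satisfies $\sum_ix_ib^{i-1}=T$. There are at most $m^r$ such vectors, because each coordinate is determined modulo $b$ by the earlier ones.

For each such $x$, append $x$ itself as a last item. For every item $a$ in turn, run $Y\sim\mathsf{Bernoulli}(1/2)$ and then $X_i:=X_i+a_iY$ for all $i$. Finally, observe $X_i=x_i$ for all $i$ and set $X_1:=Y$.

This program is branch-free and integer, with $Z\ge2^{-m-1}$ and $N=O(mb)$. If $C$ subsets of the original items have vector sum $x$, the posterior probability of $X_1=0$ is $C/(C+1)$. Precision $k=3$ therefore decides whether $C>0$. An $O(N^{r-\varepsilon})$ algorithm would solve Subset Sum in time $O(m^{2r}T^{1-\varepsilon/r})$, contradicting [9]. ∎
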